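\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{algorithm}{\textbf{Algorithm}}

\title{\LARGE \bf
Generalized Network Tomography by Factoring\\ One Polynomial per Path
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Thoppe's distribution tomography scheme estimates the generalized hyperexponential delay distributions of the links of a network from unicast path measurements. Its correctness proof rests on a long analysis of one multivariate polynomial system per path. We give a short proof. After a change of variable, each link is a monic polynomial in one variable, and the system for a path says that the product of its link polynomials is known. The solutions are therefore the ways of dividing one list of roots into groups of equal size, and they are stable under sampling noise because roots depend continuously on coefficients. This proves the original theorem, for the original algorithm, without its genericity hypothesis. The same observation shows that the theorem's separation hypothesis fails on many networks. Matching roots instead of solutions avoids that hypothesis and recovers almost all weights whenever the columns of the routing matrix are nonzero and distinct.
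\end{abstract}

\section{Introduction}
\label{sec:intro}

Network tomography, which goes back to Vardi \cite{Vardi}, asks for the statistics of a vector $X$ with independent components when only $Y=AX$ is observed, $A$ being a known binary matrix. In delay tomography, $X$ lists link delays and $Y$ lists path delays. Much of the theory uses the joint law of $Y$, as in the identifiability theorems of Chen, Cao and Bu \cite{CCB} and the cumulant method of Smith et al.\ \cite{Smith}. Unsynchronized unicast probes reveal only the marginal laws of the $Y_i$. Xia and Tse \cite{XiaTse} studied inference from route delays when the link delays are exponential or mixtures of exponentials.

Thoppe \cite{T1,T2} calls the problem with marginal data \emph{generalized network tomography} and proposes the distribution tomography (DT) scheme for it. The main result there is that DT recovers the weights of generalized hyperexponential (GH) link delays, exactly from exact data and to any accuracy with high probability from enough samples. It assumes a $1$-identifiable matrix, distinct and generic weight vectors, and a separation condition that was observed in simulations. The result is not displayed as a numbered theorem. It is the conclusion of \cite[Sec.~IV]{T1} and equation (4.24) of \cite{T2}, and it is Theorem~\ref{thm:main} below.

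The only earlier proof we know is Thoppe's. It puts the polynomial system of each path in a normal form, using an explicit multi-index expansion and the invertibility of a structured matrix. It then shows that a generic system has a constant finite number of solutions, all nonsingular. These steps take three appendices in \cite{T2}. The inverse function theorem is then used to handle noise.

In this paper we replace that analysis by solving the system. Three short lemmas suffice, and they use only interpolation and continuity of roots. The remaining steps, namely Hoeffding's inequality and the matching of solutions to links, follow \cite{T1} and are proved again in full. The closest precursor of our argument is \cite[Sec.~V]{T1}, where purely exponential links with unknown means are handled separately through elementary symmetric polynomials. Our point is that the GH model also reduces to the roots of one polynomial. The coprimality condition in our extension is borrowed from blind channel identification \cite{Xu}.

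Section~\ref{sec:model} fixes the model and Section~\ref{sec:rep} turns distributions into polynomials. Section~\ref{sec:DT} proves the main theorem. The later sections are not needed for that proof: Section~\ref{sec:univ} removes the separation condition for generic weights, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} concludes.

\section{Model and Problem Description}
\label{sec:model}

Write $[n]=\{1,\ldots,n\}$. Distances are Euclidean, and $B(\mathbf{v};\delta)$ is the open ball of radius $\delta$ about $\mathbf{v}$. Fix $d\ge1$ and known, distinct, positive rates $\lambda_1,\ldots,\lambda_{d+1}$. For a \emph{weight vector} $\alpha\in\mathbb{C}^d$, put $\alpha_{d+1}=1-\sum_{k\le d}\alpha_k$ and
\[
\Phi_\alpha(t)=\sum_{k=1}^{d+1}\alpha_k\frac{\lambda_k}{\lambda_k+t}.
\]
The link delays $X_1,\ldots,X_N$ are independent, with distribution functions
\begin{equation}
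\label{eq:GH}
F_j(u)=\sum_{k=1}^{d+1}w_{jk}\,(1-e^{-\lambda_ku}),\qquad u\ge0.
\end{equation}
The weight vectors $\mathbf{w}_j\in\mathbb{R}^d$ are unknown and may have negative entries. Thus $\mathbb{E}e^{-tX_j}=\Phi_{\mathbf{w}_j}(t)$.

Let $A\in\{0,1\}^{m\times N}$ and $Y=AX$. Path $i$ consists of the links $p_i=\{j:a_{ij}=1\}$. Empty paths carry no data, so we take $N_i=|p_i|\ge1$. Link $j$ lies on the paths $\mathcal{G}_j=\{i:a_{ij}=1\}$. We assume throughout that $A$ is \emph{$1$-identifiable}: the sets $\mathcal{G}_j$ are nonempty and distinct. For a binary matrix this amounts to pairwise linear independence of the columns. By independence,
\begin{equation}
\label{eq:path}
M_i(t):=\mathbb{E}e^{-tY_i}=\prod_{j\in p_i}\Phi_{\mathbf{w}_j}(t).
\end{equation}

For each $i$ we observe IID copies $Y_{i1},\ldots,Y_{iL}$ of $Y_i$ and form $\hat M_i(t)=L^{-1}\sum_{l=1}^{L}e^{-tY_{il}}$. Samples from different paths may depend on each other in any way. The problem is to estimate $\mathbf{w}_1,\ldots,\mathbf{w}_N$.

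We use two classical facts.

\emph{Continuity of roots.} If monic polynomials of degree $n$ converge coefficientwise to $\prod_{q=1}^n(s-z_q)$, then their roots can be listed, with multiplicity, so that the lists converge to $(z_1,\ldots,z_n)$. Indeed, the lists are bounded, and each of their limit points is a list of the roots of the limit.

\emph{Hoeffding's inequality} \cite{Hoeffding}. The average of $L$ IID variables in $[0,1]$ differs from its mean by $\epsilon$ or more with probability at most $2e^{-2\epsilon^2L}$.

\section{Representing Distribution Functions}
\label{sec:rep}

Substitute $t=1/s$ and put $\theta_k=1/\lambda_k$. Then $\lambda_k/(\lambda_k+t)=s/(s+\theta_k)$, and hence
\begin{equation}
\label{eq:dict}
\Phi_\alpha(1/s)=\frac{s}{Q(s)}\,P_\alpha(s),
\end{equation}
where
\[
Q(s)=\prod_{k=1}^{d+1}(s+\theta_k),\quad
P_\alpha(s)=\sum_{k=1}^{d+1}\alpha_k\frac{Q(s)}{s+\theta_k}.
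\]

\begin{lemma}
\label{lem:dict}
The map $\alpha\mapsto P_\alpha$ is an affine bijection from $\mathbb{C}^d$ onto the monic polynomials $P$ of degree $d$. Its inverse is
\begin{equation}
\label{eq:inv}
\alpha_k=P(-\theta_k)/Q'(-\theta_k).
\end{equation}
\end{lemma}
\begin{proof}
By Lagrange interpolation at the points $-\theta_k$, every polynomial $P$ of degree at most $d$ is uniquely of the form $\sum_{k=1}^{d+1}\alpha_kQ(s)/(s+\theta_k)$, with coefficients \eqref{eq:inv}. Its coefficient of $s^d$ is $\sum_{k=1}^{d+1}\alpha_k$.
\end{proof}

We call $P_j:=P_{\mathbf{w}_j}$ the polynomial of link $j$.

\section{Distribution Tomography Scheme}
\label{sec:DT}

We first solve the system attached to one path and then match solutions to links. The last subsection relates our notation to that of \cite{T1}.

\subsection{Solution of Elementary Polynomial Systems}

For each $i$, fix any set $\tau_i$ of $dN_i$ distinct positive numbers. The \emph{elementary polynomial system} (EPS) of path $i$, in unknowns $\mathbf{x}_1,\ldots,\mathbf{x}_{N_i}\in\mathbb{C}^d$, is
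\begin{equation}
\label{eq:EPS}
\prod_{r=1}^{N_i}\Phi_{\mathbf{x}_r}(t)=\hat M_i(t),\qquad t\in\tau_i.
\end{equation}
Let $\hat V_i$ be its solution set. Let $\hat R_i$ be the unique monic polynomial of degree $dN_i$ such that
\begin{equation}
\label{eq:R}
\hat R_i(s)=\bigl(Q(s)/s\bigr)^{N_i}\hat M_i(1/s)\quad\text{for }1/s\in\tau_i.
\end{equation}
Symbols without hats refer to the \emph{ideal case}, in which $M_i$ replaces $\hat M_i$. By \eqref{eq:path} and \eqref{eq:dict},
\[
R_i=\prod_{j\in p_i}P_j .
\]

\begin{lemma}
\label{lem:factor}
A tuple $\mathbf{x}$ lies in $\hat V_i$ if and only if $\prod_rP_{\mathbf{x}_r}=\hat R_i$. The same holds without hats.
\end{lemma}
\begin{proof}
By \eqref{eq:dict}, system \eqref{eq:EPS} says that these two polynomials agree at $dN_i$ points. Both are monic of degree $dN_i$, so this happens exactly when they are equal.
\end{proof}

\begin{lemma}
\label{lem:stable}
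The set $V_i$ is finite. For each $\delta>0$ there is an $\epsilon>0$ such that, if $|\hat M_i-M_i|<\epsilon$ on $\tau_i$, then every point of either of $V_i$ and $\hat V_i$ is at distance less than $\delta$ from a point of the other.
\end{lemma}
\begin{proof}
Let $\pi$ range over the ordered partitions of $[dN_i]$ into blocks $\pi_1,\ldots,\pi_{N_i}$ of size $d$. For $z\in\mathbb{C}^{dN_i}$, let $\mathbf{x}^\pi(z)$ be the tuple whose $r$th entry is the weight vector \eqref{eq:inv} of $\prod_{q\in\pi_r}(s-z_q)$. If $z$ and $\hat z$ list the roots of $R_i$ and $\hat R_i$ with multiplicity, Lemmas~\ref{lem:dict} and \ref{lem:factor} give
\begin{equation}
\label{eq:sol}
V_i=\{\mathbf{x}^\pi(z)\}_\pi,\qquad \hat V_i=\{\mathbf{x}^\pi(\hat z)\}_\pi .
\end{equation}
As $\hat M_i\to M_i$ on $\tau_i$, the interpolant $\hat R_i$ tends to $R_i$, so we may take $\hat z\to z$. The finitely many maps $\mathbf{x}^\pi$ are continuous, and the claim follows.
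\end{proof}

There are at most $dmN$ pairs $(i,t)$ with $t\in\tau_i$, so Hoeffding's inequality gives
\begin{equation}
\label{eq:hoef}
\Pr\Bigl\{\max_{i,\;t\in\tau_i}|\hat M_i(t)-M_i(t)|\ge\epsilon\Bigr\}\le2dmNe^{-2\epsilon^2L}.
\end{equation}

\subsection{Parameter Matching}

Let $\hat{\mathcal{M}}_i\subset\mathbb{C}^d$ be the set of all entries $\mathbf{x}_r$ of tuples in $\hat V_i$. By symmetry it is also the set of first entries. Put $\hat{\mathcal{U}}=\bigcup_i\hat{\mathcal{M}}_i$. In the ideal case, $\mathcal{M}_i$ contains the true vectors $\mathcal{W}_i=\{\mathbf{w}_j:j\in p_i\}$, and usually spurious ones too. The separation condition of \cite{T1} is that no spurious vector of one path occurs on another:
\begin{equation}
\label{eq:sep}
(\mathcal{M}_i\setminus\mathcal{W}_i)\cap\mathcal{M}_{i'}=\emptyset\qquad(i\ne i').
\end{equation}

\begin{algorithm}
\label{alg:DT}
\textbf{Distribution tomography} \cite{T1}, with tolerance $\delta>0$.
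\begin{enumerate}
\item Solve \eqref{eq:EPS} for every path.
\item On $\hat{\mathcal{U}}$, write $\alpha\sim\beta$ if $\|\alpha-\beta\|<2\delta$, decreasing $\delta$ if this is not an equivalence relation. In every $\hat{\mathcal{M}}_i$ and $\hat V_i$, replace weight vectors by their classes.
\item If $|\mathcal{G}_j|\ge2$, assign to link $j$ the element that belongs to $\hat{\mathcal{M}}_i$ exactly for $i\in\mathcal{G}_j$.
\item If $\mathcal{G}_j=\{i\}$, assign to link $j$ the element that, together with those assigned to $p_i\setminus\{j\}$, forms a tuple in $\hat V_i$.
\end{enumerate}
In the ideal case, Step 2 is omitted.
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $A$ be $1$-identifiable, let $\mathbf{w}_1,\ldots,\mathbf{w}_N$ be distinct, and assume \eqref{eq:sep}.
\begin{enumerate}
\item In the ideal case, the choices in Algorithm~\ref{alg:DT} exist and are unique, and link $j$ receives $\mathbf{w}_j$.
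\item Let $\delta>0$ be such that distinct points of the finite set $\mathcal{U}$ are more than $4\delta$ apart. There is an $\epsilon>0$, independent of $L$, such that the following holds with probability at least $1-2dmNe^{-2\epsilon^2L}$. The relation $\sim$ is an equivalence relation, the choices exist and are unique, and every link $j$ receives the nonempty class $\hat{\mathcal{U}}\cap B(\mathbf{w}_j;\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Since the weight vectors are distinct,
\begin{equation}
\label{eq:sig}
\{i:\mathbf{w}_k\in\mathcal{W}_i\}=\mathcal{G}_k,
\end{equation}
and this set determines $k$. For $\alpha\in\mathcal{U}$, let $\mathcal{G}(\alpha)=\{i:\alpha\in\mathcal{M}_i\}$. If $|\mathcal{G}(\alpha)|\ge2$, then \eqref{eq:sep} puts $\alpha$ in $\mathcal{W}_i$ for every $i\in\mathcal{G}(\alpha)$. Hence $\alpha=\mathbf{w}_k$ for some $k$, and $\mathcal{G}(\alpha)=\mathcal{G}_k$ by \eqref{eq:sig}.

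If $|\mathcal{G}_j|\ge2$, this applies to $\mathbf{w}_j$ and to every $\alpha$ with $\mathcal{G}(\alpha)=\mathcal{G}_j$. So $\mathbf{w}_j$ is the one choice in Step 3. If $\mathcal{G}_j=\{i\}$, every other link $k\in p_i$ has $\mathcal{G}_k\supsetneq\{i\}$ and has received $\mathbf{w}_k$. By Lemma~\ref{lem:factor}, Step 4 asks for $P_\alpha\prod_{k\in p_i\setminus\{j\}}P_k=R_i$. This means $P_\alpha=P_j$, that is, $\alpha=\mathbf{w}_j$.

2) Take $\epsilon$ from Lemma~\ref{lem:stable}, small enough for all paths, and work outside the event in \eqref{eq:hoef}. Each $\alpha\in\hat{\mathcal{U}}$ is then at distance less than $\delta$ from exactly one point $\rho(\alpha)\in\mathcal{U}$. By Lemma~\ref{lem:stable}, $\rho$ applied entrywise maps $\hat V_i$ onto $V_i$, and so it maps $\hat{\mathcal{M}}_i$ onto $\mathcal{M}_i$. Points with the same image are less than $2\delta$ apart, and points with different images are more than $2\delta$ apart. The classes of $\sim$ are therefore the fibers of $\rho$. If we name each class by its image, Step 2 produces exactly the ideal sets $V_i$ and $\mathcal{M}_i$. By part 1, link $j$ receives $\rho^{-1}(\mathbf{w}_j)=\hat{\mathcal{U}}\cap B(\mathbf{w}_j;\delta)$.
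\end{proof}

In particular, the failure probability is at most $\kappa$ once $L\ge\log(2dmN/\kappa)/(2\epsilon^2)$. Inserting the real part of any vector of the output class in \eqref{eq:GH} gives a function within $\sqrt d\,\delta$ of $F_j$ in the supremum norm. The first sentence of the proof is the matching rule of \cite[Theorem~2]{T1}.

\subsection{The Original Form of the EPS}

In \cite{T1}, the EPS is derived from \eqref{eq:EPS} and written as $\mathcal{E}(\mathbf{x})=T_\tau^{-1}\hat{\mathbf{c}}_\tau$. We check directly that the two forms are equivalent. Put $n=N_i$ and $\Lambda_k(t)=(\lambda_k-\lambda_{d+1})t/(\lambda_k+t)$ for $k\in[d]$. Multiplying \eqref{eq:EPS} by $(\lambda_{d+1}+t)^n$ and subtracting $\lambda_{d+1}^n$ turns its right sides into the vector $\hat{\mathbf{c}}_\tau$ and its left side into
\[
\prod_{r=1}^n\Bigl(\lambda_{d+1}+\sum_{k=1}^dx_{rk}\Lambda_k(t)\Bigr)-\lambda_{d+1}^n .
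\]
Now $\Lambda_k(1/s)$ is a nonzero multiple of $1/(s+\theta_k)$. By partial fractions in $s$, the displayed function is a unique linear combination of the $dn$ functions $\lambda_{d+1}^{n-q}\Lambda_k^q$, where $k\in[d]$ and $q\in[n]$. Its coefficient vector is $\mathcal{E}(\mathbf{x})$, and $T_\tau$ is the matrix of values of these functions on $\tau_i$. A nontrivial combination has a nonzero numerator of degree less than $dn$ in $s$, so it cannot vanish at $dn$ points. Hence $T_\tau$ is invertible, and the two systems differ by a constant invertible matrix.

\section{Universality}
\label{sec:univ}

We now ask which networks the hypotheses cover. Although Theorem~\ref{thm:main} does not use it, we first recover the generic regularity of the EPS \cite[Lemma~4]{T1}, together with the number of solutions.

\begin{proposition}
\label{prop:generic}
For real weights outside the zero set of a nonzero polynomial, $R_i$ has simple roots. In that case the ideal EPS has exactly $(dN_i)!/(d!)^{N_i}$ solutions, all nonsingular. If $N_i\ge2$ and $R_i$ has a repeated root, some solution is singular.
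\end{proposition}
\begin{proof}
The discriminant of $R_i$ is a polynomial in the weights. It is nonzero because Lemma~\ref{lem:dict} lets us prescribe distinct real roots. When the roots are simple, distinct partitions in \eqref{eq:sol} give distinct solutions, which yields the count.

Nonsingularity is the usual Sylvester resultant argument. By the product rule, the kernel of the Jacobian at $\mathbf{x}\in V_i$ corresponds to the tuples of polynomials $D_r$ of degree less than $d$ for which $\sum_rD_rR_i/P_{\mathbf{x}_r}$ vanishes at the $dN_i$ nodes, and hence identically. If the roots are simple, evaluation at the $d$ roots of $P_{\mathbf{x}_r}$ gives $D_r=0$. If $z$ is a repeated root, choose a solution with $P_{\mathbf{x}_1}(z)=P_{\mathbf{x}_2}(z)=0$. Then $D_1=P_{\mathbf{x}_1}/(s-z)$, $D_2=-P_{\mathbf{x}_2}/(s-z)$ and $D_r=0$ for $r>2$ give a nonzero kernel vector.
\end{proof}

Simple roots stay simple under small perturbations. So for small noise the same proof applies to $\hat V_i$, and \eqref{eq:sol} pairs its points with those of $V_i$. This is \cite[Lemma~5]{T1}.

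For generic weights, separation turns out to be a condition on the network.

\begin{proposition}
\label{prop:sep}
If no two paths share more than one link and the $P_j$ are pairwise coprime, then \eqref{eq:sep} holds. If $d\ge2$, paths $i\ne i'$ share two links, and $R_i$ has simple roots, then \eqref{eq:sep} fails.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:factor}, $\alpha\in\mathcal{M}_i$ if and only if $P_\alpha$ divides $R_i$. In the first case, $\gcd(R_i,R_{i'})$ is $1$ or the polynomial of the shared link, so no spurious vector is common to two paths. In the second case, let $j\ne k$ be shared links, and form $P_\alpha$ from one root of $P_j$ and $d-1$ roots of $P_k$. It divides $R_i$ and $R_{i'}$. It is not the polynomial of a link in $p_i$, since those have disjoint sets of roots.
\end{proof}

The networks simulated in \cite{T1} are of the first kind, which explains why \eqref{eq:sep} was observed there. On networks of the second kind, the two propositions show that \eqref{eq:sep} is incompatible with the nonsingularity assumed in \cite{T1}. To reach every $1$-identifiable matrix, we apply the matching rule to single roots.

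\begin{algorithm}
\label{alg:root}
\textbf{Root matching}, for $L\ge2$.
\begin{enumerate}
\item Compute each $\hat R_i$ from \eqref{eq:R} and find its roots.
\item Label each root $z$ with the set of paths $g$ for which $\hat R_g$ has a root within $1/\log L$ of $z$.
\item For each link $j$, fix $i\in\mathcal{G}_j$. Let $\hat P_j$ be the product of $s-z$ over the roots $z$ of $\hat R_i$ labeled $\mathcal{G}_j$, with multiplicity. Let $\hat{\mathbf{w}}_j$ be its weight vector \eqref{eq:inv} if $\deg\hat P_j=d$, and $0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:univ}
Let $A$ be $1$-identifiable and let $P_1,\ldots,P_N$ be pairwise coprime, as they are for an open dense set of weights of full measure. Then $\hat{\mathbf{w}}_j\to\mathbf{w}_j$ almost surely for all $j$ as $L\to\infty$. Moreover, no other weights give the same marginal laws of $Y_1,\ldots,Y_m$.
\end{theorem}
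\begin{proof}
Coprimality fails exactly where the product of the pairwise resultants vanishes. By Lemma~\ref{lem:dict}, this product is a nonzero polynomial in the weights.

Apply \eqref{eq:hoef} with $\epsilon=L^{-1/4}$ and the Borel--Cantelli lemma. Almost surely, each $\hat R_i-R_i$ has coefficients of size $O(L^{-1/4})$. List the roots so that $\hat z_q\to z_q$. For large $L$, no root of $R_i$ is closer to $\hat z_q$ than $z_q$ is, so
\[
|\hat z_q-z_q|^{dN_i}\le|R_i(\hat z_q)|=|(R_i-\hat R_i)(\hat z_q)|=O(L^{-1/4}).
\]
Thus all root errors are $o(1/\log L)$, while $1/\log L\to0$. Eventually the label of $\hat z_q$ is $\{g:R_g(z_q)=0\}$. By coprimality this is $\mathcal{G}_k$, where $k$ is the unique link with $P_k(z_q)=0$. Since the sets $\mathcal{G}_k$ are distinct, Step 3 selects exactly the $d$ roots that tend to those of $P_j$. Hence $\hat P_j\to P_j$ and $\hat{\mathbf{w}}_j\to\mathbf{w}_j$.

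Suppose link polynomials $\tilde P_k$, coprime or not, give the same marginal laws, and hence the same $R_i$. For each $j$, the product $\prod_{k:\,\mathcal{G}_k\supseteq\mathcal{G}_j}\tilde P_k$ divides
\[
\gcd(R_i:i\in\mathcal{G}_j)=\prod_{k:\,\mathcal{G}_k\supseteq\mathcal{G}_j}P_k .
\]
The two products are monic of the same degree, so they are equal. Downward induction on $|\mathcal{G}_j|$ gives $\tilde P_j=P_j$.
\end{proof}

The last induction is a multiplicative form of the inversion over common link sets in \cite{Smith}, with greatest common divisors in place of joint cumulants.

\section{Examples}
\label{sec:ex}

\subsection{Tree with Two Leaves}

Here $p_1=\{1,2\}$ and $p_2=\{1,3\}$.

\begin{example}
\label{ex:table}
Experiment~1 of \cite{T1} has rates $(5,3,1)$, $\mathbf{w}_1=(0.17,0.80)$ and $\mathbf{w}_2=(0.13,0.47)$. The quadratic formula gives $P_1=(s+a)(s+b)$ and $P_2=(s+c)(s+e)$, with
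\[
(a,b,c,e)\approx(0.223266,\,0.979401,\,0.226452,\,0.724214).
\]
Applying \eqref{eq:inv} to the six pairs of roots gives $\mathcal{M}_1$:
\begin{center}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Pair & Weights & Pair & Weights\\
\hline
$a,b$ & $(0.1700,0.8000)$ & $c,e$ & $(0.1300,0.4700)$\\
$b,c$ & $(0.1933,0.7768)$ & $a,e$ & $(0.1143,0.4840)$\\
$b,e$ & $(3.8304,-2.8410)$ & $a,c$ & $(0.0058,-0.1323)$\\
\hline
\end{tabular}
\end{center}
These are the six vectors obtained from a system in four unknowns in \cite[Table~II]{T1}.
\end{example}

\begin{example}
\label{ex:counter}
Distinct weight vectors alone do not ensure identifiability. Take $(\theta_1,\theta_2,\theta_3)=(1,4,8)$, and let $(P_1,P_2,P_3)$ be either of
\begin{gather*}
\bigl((s+2)(s+5),\ (s+3)(s+6),\ (s+3)(s+7)\bigr),\\
\bigl((s+3)(s+5),\ (s+2)(s+6),\ (s+2)(s+7)\bigr).
\end{gather*}
Each quadratic has signs $+,-,+$ at $-1,-4,-8$, as does $Q'$. By \eqref{eq:inv}, each triple describes three distinct mixtures of exponentials with positive weights. The triples give the same $R_1$ and $R_2$, and so the same marginal laws. Thus \eqref{eq:sep} in Theorem~\ref{thm:main} and coprimality in Theorem~\ref{thm:univ} cannot simply be deleted.
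\end{example}

\subsection{Tree with Four Leaves}

\begin{example}
Let the paths be $\{1,2,4\}$, $\{1,2,5\}$, $\{1,3,6\}$ and $\{1,3,7\}$, and let $P_1\cdots P_7$ have simple roots. Even with exact data, Step 3 of Algorithm~\ref{alg:DT} accepts for link 2 every monic divisor of $P_1P_2$ of degree $d$ except $P_1$. That leaves $\binom{2d}{d}-1$ candidates. Algorithm~\ref{alg:root} has no such ambiguity, since the roots that occur exactly on the first two paths are those of $P_2$.
\end{example}

\section{Discussion}
\label{sec:disc}

Solving an EPS amounts to factoring one polynomial. With this observation, the correctness of DT needs no expansion coefficients, no Jacobians and no generic solution count, and repeated roots need no separate treatment. For generic weights, root matching extends the conclusion to all $1$-identifiable matrices. It handles $dN_i$ roots per path in place of $(dN_i)!/(d!)^{N_i}$ solutions.

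As in the analysis of \cite{T1}, we have taken the model \eqref{eq:GH} to be exact, and the required sample size depends on the unknown weights. It can be large when roots of different links are close, as $-a$ and $-c$ are in Example~\ref{ex:table}.

\end{document}
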